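\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Hb}{\overline H}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Extrapolation Exponents for Competing Risks\\ of Fr\'echet Type under Power Normalization}
\author{Claude}
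\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme value models are fitted in order to estimate levels beyond the observed record. Under power normalization, maxima of competing sources of the most common kinds are modelled by the accelerated $p$-max stable distributions $\exp(-\sum_j a_jz^{-\alpha_j})$ of Hu et al.\ (2023). We determine how accurately the return level of period $T=n^K$, $K\ge1$, can be estimated from $n$ independent observations of such a distribution. We assume that the indices $\alpha_j$ differ by at most a known factor $R$ and that there are at most $k_n\ge2$ sources, where $k_n/\log n\to c\in[0,\infty]$. For $1<R<2$, the minimax relative error in the exceedance probability is $n^{-\rho+o(1)}$ when $K$ is below a horizon $\kappa$. Above the horizon, every estimator can be wrong by a power of $n$. Both $\rho$ and $\kappa$ are given by elliptic integrals. The horizon equals $R/(2R-2)$ for $c=0$, decreases strictly up to a critical value of $c$, and is constant afterwards. For $R\ge2$, no $K>1$ can be reached. Maximum likelihood with an unrestricted number of sources attains all these exponents simultaneously. The corresponding confidence intervals are valid for every number of sources, and yet have the optimal exponent for the true number.
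\end{abstract}

\section{Introduction}

The Fisher--Tippett--Gnedenko theorem states that a non-degenerate limit of linearly normalized maxima of independent and identically distributed (i.i.d.) random variables is of Gumbel, Fr\'echet or Weibull type. \citet{Pantcheva} replaced the linear maps by the power maps $x\mapsto A|x|^B\mathrm{sign}(x)$ and obtained six limit types, the \emph{$p$-max stable} distributions. One of these,
\[
H_5(x)=\exp(-1/x),\qquad x>0,
\]
has a particularly large domain of attraction. By \citet{Mohan}, it attracts every distribution function (d.f.) in a Fr\'echet domain, and every d.f.\ in the Gumbel domain with a positive right endpoint. This covers the Pareto, Student, exponential, normal and lognormal distributions.

When the observations come from $k$ independent sources, their maximum is a maximum of $k$ maxima. \citet{Cao} showed that its limit under linear normalization can be a product of max-stable distributions. \citet{Hu} developed the theory under power normalization and proposed the resulting \emph{accelerated $p$-max stable} distributions as statistical models. If every source is attracted to $H_5$ and the normalization constants are absorbed into the parameters, their model is
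\begin{equation}\label{model}
H(z)=\exp\Big(-\sum_{j=1}^k a_jz^{-\alpha_j}\Big),\qquad z>0,\quad a_j,\alpha_j>0.
\end{equation}
After a monotone change of variable, Eq.~\eqref{model} also gives the two-component extreme value model for floods \citep{Rossi} and the poly-Weibull model for lifetimes \citep{Berger}.

The main use of such a model is to estimate, from $n$ maxima, the level exceeded with probability $1/T$, where $T\ge n$. For one source the delta method gives an error of order $n^{-1/2}\log T$, so every power of $n$ is within reach. With several sources there are two new difficulties. A source that rarely wins in the sample may dominate at the level of interest. Moreover, changes in the other sources can cancel its effect over the whole observed range.

The available theory does not measure these effects. \citet{Hu} treat maximum likelihood at a fixed parameter, for two sources with a common finite endpoint. For model \eqref{model}, \citet{Gusmao} study the identification and detection of distinct indices from grouped data. \citet{Hall} and \citet{Novak} study tail estimation in the classical setting of one tail index, and \citet{deValk} reaches polynomially small probabilities under a different regularity condition. The closest analytic result is due to \citet{Brown}. They find the sharp power law for extrapolating a completely monotone function from a fixed interval to a fixed point; see also \citet{Demanet}. In our problem the error is relative to a vanishing tail, the noise level depends on the unknown function, and the number of terms is constrained. We therefore ask the following questions.
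\begin{itemize}
\item[A.] How far beyond the record, and how accurately, can model \eqref{model} be extrapolated? How does the answer depend on the number of sources?
\item[B.] Can the best accuracy be attained, and certified by a confidence interval, when the number of sources is unknown?
\end{itemize}

We answer both questions at the level of exponents, assuming a known bound $R$ on the ratios $\alpha_i/\alpha_j$. Theorem~\ref{main} shows that polynomial extrapolation is possible exactly when $R<2$, and gives the minimax rate and the horizon. The number of sources starts to affect the exponents when it is of order $\log n$, and we compute the whole transition. Theorem~\ref{mle} answers Question B affirmatively. The factor two is familiar as the point where the Fisher information for a mixing weight in an exponential mixture becomes infinite \citep{Li}. To our knowledge, the exponents and the adaptation result are new.

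The proofs draw on several classical ideas: weighted Fekete points and Green potentials \citep{Saff}, M\"untz--Legendre functions \citep{Borwein}, double interpolation nodes for positive measures \citep{Karlin}, and likelihood inequalities based on entropy and moment matching \citep{Wong,Ghosal}. The step that captures the number of sources is a comparison principle for Green potentials under a mass constraint (Lemma~\ref{comparison}).

Section~\ref{sec:main} states the minimax theorem. Section~\ref{sec:disc} discusses minima and maximum likelihood. Examples and numerical values are given in Sections~\ref{sec:ex} and \ref{sec:num}. The theorems are proved in the Appendix.

\section{Main Results}\label{sec:main}

For $R>1$ and $2\le k\le\infty$, let $\cA(R,k)$ be the class of d.f.s \eqref{model} with a finite number, at most $k$, of terms and with
\[
\max_j\alpha_j\le R\min_j\alpha_j .
\]
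Put $\cA(R)=\cA(R,\infty)$. These classes are invariant under power maps. The weights $a_j$ and the overall size of the indices are unrestricted, and the indices need not be separated.

We observe i.i.d.\ $Z_1,\dots,Z_n$ with d.f.\ $H$. Write $\Hb=1-H$, and define the return level $z_T(H)$ by $\Hb(z_T(H))=1/T$. The error of a proposed level $z$ is
\[
\cE_T(z,H)=\big|\log\{T\,\Hb(z)\}\big| .
\]
When small, it is the relative error of the exceedance probability. Throughout, we assume that
\begin{equation}\label{kn}
2\le k_n\le\infty,\qquad k_n/\log n\to c\in[0,\infty].
\end{equation}
The minimax probability of an error larger than $\epsilon$ is
\[
\cR_n(T,\epsilon)=\inf_{\widehat z}\ \sup_{H\in\cA(R,k_n)}\PP_H\{\cE_T(\widehat z,H)>\epsilon\},
\]
where the infimum is over all estimators.

To define the exponents, let $1<R<2$ and put
\[
r=\frac2R-1\in(0,1).
\]
For $0<\xi\le r<s\le1$, let $\Delta_s(t)=|(r^2-t^2)(s^2-t^2)|^{1/2}$ and
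\begin{equation}\label{integrals}
\Theta(\xi,s)=\int_0^r\frac{\xi^2-t^2}{\Delta_s(t)}\,dt,\qquad
D(\xi,s)=\int_\xi^r\frac{t^2-\xi^2}{\Delta_s(t)}\,dt,\qquad
M(\xi,s)=\frac1\pi\int_r^s\frac{t^2-\xi^2}{\Delta_s(t)}\,dt .
\end{equation}

\textbf{The horizon.} Put
\[
K_s=\frac1{1-\Theta(r,s)},\qquad c_s=\frac{K_s\,M(r,s)}4\qquad(r<s\le1),
\]
with the limiting values $K_r=1/(1-r)$ and $c_r=0$. On $[r,1]$, $K_s$ decreases strictly and $c_s$ increases strictly to $c^*:=c_1$. Define
\begin{equation}\label{kappa}
\kappa(R,c)=K_s,\quad\text{where } c_s=\min(c,c^*).
\end{equation}

\textbf{The rate.} Let $1\le K<\kappa(R,c)$. If $c>0$, there is a unique pair $(\xi,s)\in(0,r)\times(r,1]$ such that
\begin{equation}\label{system}
\Theta(\xi,s)=1-\frac1K,\qquad M(\xi,s)\le\frac{4c}K,\quad\text{with equality if }s<1 .
\end{equation}
Define
\begin{equation}\label{rho}
\rho(R,c,K)=\begin{cases}\{1-(1-r)K\}/2,&c=0,\\ K\,D(\xi,s)/2,&c>0.\end{cases}
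\end{equation}
In both cases $\rho>0$. The monotonicity, existence and uniqueness claims are proved in Lemma~\ref{welldefined}.

\begin{theorem}\label{main}
Assume \eqref{kn}.
\begin{itemize}
\item[(i)] Let $1<R<2$, $1\le K<\kappa(R,c)$ and $\rho=\rho(R,c,K)$. For every $\eta>0$,
\[
\lim_{n\to\infty}\cR_n(n^K,n^{-\rho+\eta})=0,\qquad
\liminf_{n\to\infty}\cR_n(n^K,n^{-\rho-\eta})\ge\frac12 .
\]
\item[(ii)] Let $1<R<2$ and $K>\kappa(R,c)$, or let $R\ge2$ and $K>1$. There is $\sigma>0$ such that
\[
\liminf_{n\to\infty}\cR_n(n^K,\sigma\log n)\ge\frac12 .
\]
\item[(iii)] Let $R>2$ and $T_n\to\infty$. Then $\cR_n(T_n,\epsilon)\to0$ for every $\epsilon>0$ if and only if $T_n=o(n)$.
\end{itemize}
\end{theorem}

By part (ii), any level proposed beyond the horizon may have a true return period that differs from the nominal one by a factor $n^\sigma$. By part (iii), for $R>2$ the model has the same range of uniform consistency as the empirical quantile. For $R<2$ there are three regimes.
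\begin{itemize}
\item[a).] \emph{Few sources, $c=0$.} The minimax error is $n^{-1/2+o(1)}T^{1-1/R}$, and
\[
\kappa(R,0)=\frac{R}{2(R-1)} .
\]
Two sources give the same exponents as $o(\log n)$ sources.
\item[b).] \emph{Logarithmically many sources, $0<c<c^*$.} The horizon decreases continuously and strictly with $c$.
\item[c).] \emph{Many sources, $c\ge c^*$.} The horizon no longer depends on $c$, and it stays above one:
\[
\kappa(R,c)=\kappa(R,\infty)=\Big(1-\int_0^r\sqrt{\frac{r^2-t^2}{1-t^2}}\,dt\Big)^{-1}.
\]
\end{itemize}

\begin{remark}
a) The integrals \eqref{integrals} describe the least favourable distributions. After a power transformation, these have a dominant source of index $2$ and a weak source of index $2/R=1+r$. The weak source is masked by further sources whose indices fill $[1+r,1+s]$. A larger number of sources allows a larger $s$, until the bound $R$ stops the growth at $s=1$.

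b) We do not determine the factors $n^{o(1)}$ or the behaviour at $K=\kappa(R,c)$.
\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Minima and Linear Normalization}

The error $\cE_T$ depends only on a tail probability, so the problem is unchanged by a known monotone transformation of the data. The maps $Z\mapsto1/Z$ and $Z\mapsto\log Z$ give the following.

\begin{corollary}
Theorem~\ref{main}, and Theorem~\ref{mle} below, also hold in the following two problems.
\begin{itemize}
\item[(i)] Estimation of the lower $1/T$-quantile of an accelerated $p$-min stable lifetime with survival function $\exp(-\sum_ja_jx^{\alpha_j})$, where $\max\alpha_j\le R\min\alpha_j$. The failure probability replaces $\Hb$.
\item[(ii)] Estimation of the upper $1/T$-quantile of a product of Gumbel d.f.s whose scale parameters differ by at most a factor $R$.
\end{itemize}
\end{corollary}

\subsection{Maximum Likelihood Estimation}

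Let $\ell_n(H)$ be the log-likelihood. Consider the likelihood region
\[
\cC_n=\Big\{H\in\cA(R):\ \ell_n(H)>\sup_{\cA(R)}\ell_n-(\log n)^3\Big\},
\]
and let $I_n(T)$ be the smallest closed interval containing $\{z_T(H):H\in\cC_n\}$. The construction uses $R$, but no bound on the number of sources.

\begin{theorem}\label{mle}
Let $1<R<2$. There is a constant $C$, depending only on $R$, with the following properties.
\begin{itemize}
\item[(i)] For every $H\in\cA(R)$,
\[
\PP_H\{z_T(H)\in I_n(T)\text{ for all }T>1\}\ge1-C/n .
\]
\item[(ii)] Assume \eqref{kn}, and let $1\le K<\kappa(R,c)$, $T=n^K$ and $\eta>0$. For all large $n$ and every $H\in\cA(R,k_n)$,
\[
\PP_H\Big\{\sup_{z\in I_n(T)}\cE_T(z,H)\le n^{-\rho(R,c,K)+\eta}\Big\}\ge1-C/n .
\]
\end{itemize}
\end{theorem}

Any exact or approximate maximum likelihood estimator over $\cA(R)$ lies in $\cC_n$. It therefore attains the minimax exponent for all $c$ and $K$ simultaneously. The proof shows that the true distribution lies in $\cC_n$ with high probability. Hence the conclusion also holds for the maximum likelihood estimator over any submodel of $\cA(R)$ that contains the truth.

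In particular, the number of sources need not be selected or tested. Suppose that there are in fact two sources and that $\kappa(R,\infty)<K<\kappa(R,0)$. No estimator of $z_{n^K}$ is uniformly consistent over $\cA(R)$. Nevertheless, the interval $I_n(n^K)$ is valid over all of $\cA(R)$, and it shrinks with the optimal two-source exponent.

\section{Examples}\label{sec:ex}

\begin{example}[Two sources]
If both sources are attracted to $H_5$, the accelerated limit in \citet[Theorem 2.1(i)]{Hu} is $H_5(Ax^B)H_5(x)$. Here $B$ is the limiting ratio of the two normalizing exponents. This limit belongs to $\cA(R,2)$ exactly when $1/R\le B\le R$. Thus a prior bound on the constant $B$ of their limit theorem determines how far the fitted model can be extrapolated. If $4/5\le B\le5/4$ is known, the horizon is $n^{5/2}$. If only $1/2\le B\le2$ is known, no period $n^K$ with $K>1$ can be reached uniformly.
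\end{example}

\begin{example}[Maxima of finitely many Pareto observations]
Suppose that each block contains $n_j\ge n_*\ge2$ independent observations from source $j$, whose tail is $p_j(z)=(\sigma_j/z)^{\alpha_j}$ for $z>\sigma_j$. The block maximum has d.f.\ $F=\prod_j(1-p_j)^{n_j}$. Let $H$ be given by Eq.~\eqref{model} with $a_j=n_j\sigma_j^{\alpha_j}$.

Put $V=\sum n_jp_j$, $v_j=n_j\alpha_jp_j$ and $v=\sum v_j$, as functions of $u=\log z$. On the support of $F$ we have $p_j\le V/n_*$ and $F/(1-p_j)^2\le\e^{2-V}$. The relative entropy bound \eqref{KL} below and the Cauchy--Schwarz inequality give
\[
\KL(F,H)\le\int_{F>0}\sum_j\frac{v_jp_j^2}{(1-p_j)^2}\,F\,du
\le\frac{\e^2}{n_*^2}\int vV^2\e^{-V}du=\frac{2\e^2}{n_*^2}.
\]
Also $(1-F)/\Hb=1+O(\Hb)$ uniformly as $\Hb\to0$, which is negligible because $\rho<1/2$. Hence, if $n=o(n_*^2)$, parts (i) and (ii) of Theorem~\ref{main} hold for the actual block maxima, with the error measured under $F$.
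\end{example}

\begin{example}[One log-Fr\'echet source]
Some restriction on the $p$-types is necessary. Let $H(z)=\exp(-z^{-2})$, and let $\widetilde H$ be its product with the log-Fr\'echet d.f.
\[
\exp\{-(d+\log z)^{-\alpha}\},\qquad \log z>-d,\quad d=T^{1/\alpha}.
\]
The added source wins with probability at most $H(\e^{-d/2})+(d/2)^{-\alpha}=O(1/T)$. If $n=O(T)$, samples from $H$ and $\widetilde H$ can therefore be coupled to coincide with probability bounded away from zero. However, $T\Hb(z)\to1$ implies $T\{1-\widetilde H(z)\}\to2$. So admitting one such source restricts uniform consistency to $T=o(n)$, whatever the value of $R$.
\end{example}

\section{Numerical Values}\label{sec:num}

Table~\ref{tab} evaluates Eqs.~\eqref{kappa} and \eqref{rho}. Its last two columns give the rate for a return period equal to the length of the record. The gap between few and many sources is large, and the critical constant $c^*$ is small. The values are asymptotic exponents and should not be read as finite-sample guarantees.

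\begin{table}[h]
\centering
\caption{Horizons, critical constants and rates.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$R$&$\kappa(R,0)$&$\kappa(R,\infty)$&$c^*$&$\rho(R,0,1)$&$\rho(R,\infty,1)$\\
\midrule
1.10&5.5&2.425&0.052&0.409&0.108\\
1.25&2.5&1.424&0.063&0.300&0.050\\
1.50&1.5&1.097&0.073&0.167&0.014\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Appendix}

Appendix~\ref{app:pot} contains the potential theory. Appendix~\ref{app:stab} shows that closeness in Hellinger distance controls the far tail. The two theorems are proved in Appendices~\ref{app:mle} and \ref{app:main}.

We work on the scale $u=\log z$. For $H$ as in Eq.~\eqref{model}, put
\[
V(u)=\sum_ja_j\e^{-\alpha_ju},\qquad v=-V',\qquad g=v\,\e^{-V},
\]
so that $g$ is the density of $\log Z$. The Hellinger distance is defined by $h^2(H_1,H_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2$. It satisfies
\begin{equation}\label{hell}
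\sup|H_1-H_2|\le h,\qquad \sup\big|\Hb_1^{1/2}-\Hb_2^{1/2}\big|\le h .
\end{equation}
Increasing affine changes of $u$ preserve the classes $\cA(R,k)$, the distance $h$ and all likelihood ratios. Constants $C$ may depend on fixed parameters, but not on $n$ or on the distributions. Unless stated otherwise, $1<R<2$.

\subsection{Green Potentials}\label{app:pot}

For $x,t>0$, let
\[
G(x,t)=\log\Big|\frac{x+t}{x-t}\Big| .
\]
This kernel is positive and symmetric. As a function of $x$, it is increasing and convex on $(0,t)$, and decreasing and convex on $(t,\infty)$. For a finite positive measure $\mu$ with compact support in $(0,\infty)$ and mass $|\mu|$, put
\[
U^\mu(x)=\int G(x,t)\,d\mu(t),\qquad L_\mu(\zeta)=\int\log\frac{t+\zeta}{t-\zeta}\,d\mu(t),
\]
with the principal branch of the logarithm. For $\zeta=x+\ii b$,
\begin{equation}\label{vertical}
\Big|\frac{t+\zeta}{t-\zeta}\Big|^2=1+\frac{4tx}{(t-x)^2+b^2}.
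\end{equation}
Hence, in the open first quadrant $Q$,
\begin{equation}\label{Lbounds}
0\le\re L_\mu(\zeta)\le U^\mu(\re\zeta),\qquad0\le\im L_\mu(\zeta)\le\pi|\mu| .
\end{equation}

\begin{lemma}\label{explicit}
Let $0<\xi\le p<s$ and $\Delta(t)=|(p^2-t^2)(s^2-t^2)|^{1/2}$. The measure $\mu=\mu_{\xi,p,s}$ with density $(t^2-\xi^2)/(\pi\Delta(t))$ on $(p,s)$ satisfies
\[
x-U^\mu(x)=\int_0^{\min(x,p)}\frac{\xi^2-t^2}{\Delta(t)}\,dt,\qquad0\le x\le s,
\]
and $L_\mu$ is continuous on $\overline Q$. There is also a positive measure $e_{p,s}$ with support $[p,s]$ whose potential equals $1$ on $[p,s]$ and is at most $1$ elsewhere.
\end{lemma}

\begin{proof}
The Stieltjes transform of the arcsine law on $[p^2,s^2]$ gives
\[
\frac1\pi\int_p^s\frac{2t\,dt}{\Delta(t)(t^2-\zeta^2)}=\frac1{\sqrt{(p^2-\zeta^2)(s^2-\zeta^2)}},\qquad
\frac1\pi\int_p^s\frac{2t\,dt}{\Delta(t)}=1,
\]
where the root is positive on $(0,p)$. Therefore
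\[
1-L_\mu'(\zeta)=\frac{\xi^2-\zeta^2}{\sqrt{(p^2-\zeta^2)(s^2-\zeta^2)}} .
\]
This function has integrable singularities and purely imaginary boundary values on $(p,s)$. Integration from $L_\mu(0)=0$ proves the first claims. In the same way, the measure $dt/\Delta(t)$ on $(p,s)$ has constant potential on $[p,s]$. Normalize it to obtain $e_{p,s}$, and use the monotonicity of $G$ outside $[p,s]$.
\end{proof}

\begin{lemma}\label{welldefined}
On $[r,1]$, the functions $K_s$ and $c_s$ are continuous, $K_s$ is strictly decreasing and $c_s$ is strictly increasing. If $c>0$ and $1\le K<\kappa(R,c)$, then \eqref{system} has exactly one solution in $(0,r)\times(r,1]$.
\end{lemma}

\begin{proof}
Put $\gamma(s)=\Theta(r,s)$ and $m(s)=M(r,s)$. Clearly $\gamma$ decreases strictly from $\gamma(r+)=r$. Also
\begin{equation}\label{Msmall}
M(\xi,s)\le(s^2-\xi^2)/(2r),
\end{equation}
so $m(r+)=0$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\omega=r/s$, and $\widetilde{\mathbf K},\widetilde{\mathbf E}$ those of the complementary modulus. The standard formulas give
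\[
\gamma=s\{\mathbf E-(1-\omega^2)\mathbf K\},\qquad
m=\frac s\pi(\widetilde{\mathbf E}-\omega^2\widetilde{\mathbf K}),\qquad
\gamma'=\mathbf E-\mathbf K,\qquad m'=\frac{\widetilde{\mathbf E}}\pi\ge\frac\omega2 .
\]
Legendre's relation $\mathbf E\widetilde{\mathbf K}+\widetilde{\mathbf E}\mathbf K-\mathbf K\widetilde{\mathbf K}=\pi/2$ yields $\gamma m'-\gamma'm=r^2/(2s)$. Thus
\[
(1-\gamma)m'+\gamma'm\ge r(1-r)/(2s)>0,
\]
and $c_s=m/\{4(1-\gamma)\}$ is strictly increasing.

Now let $\theta=1-1/K\in[0,r)$ and $J=\{s\in(r,1]:\gamma(s)>\theta\}$. The function
\[
\Theta(\xi,s)=\gamma(s)-(r^2-\xi^2)\int_0^r\frac{dt}{\Delta_s(t)}
\]
increases in $\xi$ and is negative at $\xi=0$. So $\Theta(\xi,s)=\theta$ has a solution $\xi(s)\in(0,r)$ exactly when $s\in J$, and this solution is unique and continuous in $s$. As $s\downarrow r$ the last integral diverges. Hence $\xi(s)\to r$, and $M(\xi(s),s)\to0$ by \eqref{Msmall}.

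Let $\mu_s=\mu_{\xi(s),r,s}$. Its potential equals $x-\theta$ on $[r,s]$ and is smaller than $x-\theta$ for $x>s$. For $s<s'$ in $J$, Fubini's theorem gives
\[
|\mu_s|=\int U^{\mu_s}de_{r,s'}<\int(x-\theta)\,de_{r,s'}(x)=|\mu_{s'}| .
\]
Thus $M(\xi(s),s)$ increases strictly and continuously from $0$. This proves the claim if $1\in J$. Otherwise $J=(r,\bar s)$ with $K_{\bar s}=K<\kappa(R,c)$, which forces $c_{\bar s}>c$. Then $M(\xi(s),s)\to4c_{\bar s}/K>4c/K$ as $s\uparrow\bar s$, and the claim follows again.
\end{proof}

The next lemma shows that $\mu_{\xi,r,s}$ is extremal both under a mass constraint and under a support constraint. The first will express the bound on the number of sources, and the second the bound $R$.

\begin{lemma}\label{comparison}
Let $\mu_*=\mu_{\xi,r,s}$ and $\theta=\Theta(\xi,s)$. Let $\mu$ be a finite positive measure on $[r,5]$ with $U^\mu(x)\le x-\theta$ on $\supp\mu$. If $|\mu|\le|\mu_*|$ or $\supp\mu\subset[r,s]$, then $U^\mu\le U^{\mu_*}$ on $(0,r)$.
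\end{lemma}

\begin{proof}
Assume $\mu\ne0$ and put $p=\min\supp\mu$. The potential $U^\mu$ is convex on the closure of each bounded gap of the support, and decreasing to the right of the support. Hence
\begin{equation}\label{obstacle}
U^\mu(x)\le x-\theta\qquad\text{for all }x\ge p .
\end{equation}
It follows that $U^\mu$ is bounded and $\mu$ has no atoms. If $\supp\mu\subset[r,s]$, then $p<s$ and
\[
|\mu|=\int U^\mu de_{p,s}\le\int U^{\mu_*}de_{p,s}\le|\mu_*| .
\]
So $|\mu|\le|\mu_*|$ in both cases.

By \eqref{Lbounds}, the analytic function $\Phi=L_{\mu_*}-L_\mu$ is bounded on $Q$. It has the following boundary behaviour.
\begin{itemize}
\item On the imaginary axis, $\re\Phi=0$.
\item At points of $[0,p)$ we have $\im L_\mu\to0$, so $\liminf\im\Phi\ge0$.
\item At points $x$ with $p<x\le s$, Eqs.~\eqref{Lbounds} and \eqref{obstacle} give $\liminf\re\Phi\ge0$.
\item At points of $(s,\infty)$ we have $\im L_{\mu_*}\to\pi|\mu_*|\ge\pi|\mu|$, so $\liminf\im\Phi\ge0$.
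\end{itemize}
Let $O=\{\zeta\in Q:\re\Phi<0,\ \im\Phi<0\}$. On $O$, the harmonic function $\im(\Phi^2)=2\re\Phi\,\im\Phi$ is positive and bounded. It tends to zero at every boundary point of $O$, except possibly $p$ and $\infty$. The maximum principle for bounded harmonic functions on subdomains of $Q$ allows finitely many exceptional boundary points \citep[Theorem 3.6.9]{Ransford}. Hence $O$ is empty.

Finally, $\Phi$ is analytic near $[0,r)$, equals $U^{\mu_*}-U^\mu$ there, and vanishes at $0$. If it took a negative value on $(0,r)$, there would be $x\in(0,r)$ with $\Phi(x)<0$ and $\Phi'(x)<0$. Then $x+\ii b\in O$ for small $b>0$, a contradiction.
\end{proof}

\subsection{Stability of the Tail}\label{app:stab}

Fix $1\le K<\kappa(R,c)$ and $\theta=1-1/K$. If $c>0$, let $(\xi,s)$ solve \eqref{system}, and put $\mu_*=\mu_{\xi,r,s}$ and $\delta=D(\xi,s)$. If $c=0$, take any $\xi\in(\theta,r)$, and put $\mu_*=0$ and $\delta=\xi-\theta$. In both cases, by Lemma~\ref{explicit},
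\begin{equation}\label{saddlevalue}
\xi-U^{\mu_*}(\xi)=\theta+\delta .
\end{equation}

\begin{lemma}\label{blaschke}
Let $y=y_n\to\infty$ and let $S_n\subset[r,5]$ be finite sets. Suppose that $\limsup2\,\#S_n/y\le|\mu_*|$, or that $c>0$ and $S_n\subset[r,s]$ for all $n$. Then there are subsets $P_n\subset S_n$ such that
\[
\Pi(\zeta)=\prod_{t\in P_n}\Big(\frac{t-\zeta}{t+\zeta}\Big)^2
\]
satisfies
\begin{equation}\label{Pi}
\Pi(x)\le\e^{(\theta-x)y}\quad(x\in S_n),\qquad \Pi(\xi)\,\e^{\xi y}\ge\e^{(\theta+\delta+o(1))y}.
\end{equation}
\end{lemma}

\begin{proof}
Among all subsets $P$ of $S_n$, including the empty one, let $P_n$ maximize
\[
y\sum_{t\in P}(t-\theta)-2\sum_{t,t'\in P,\ t<t'}G(t,t').
\]
Adding a point $x\in S_n\setminus P_n$ cannot increase this quantity. This gives the first inequality in \eqref{Pi}, which is trivial on $P_n$. Removing a point cannot increase it either, so
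\begin{equation}\label{removal}
\frac2y\sum_{t'\in P_n\setminus\{t\}}G(t,t')\le t-\theta,\qquad t\in P_n .
\end{equation}
Let $\mu_n$ put mass $2/y$ at each point of $P_n$. Since $G$ is bounded away from zero on $[r,5]^2$, Eq.~\eqref{removal} shows that $|\mu_n|$ is bounded.

Let $\mu$ be the weak limit of a subsequence. For $x\in\supp\mu$, choose $t_n\in P_n$ with $t_n\to x$ along this subsequence. For every $\Lambda>0$, the kernel $\min(G,\Lambda)$ is continuous, and
\[
\int\min\{G(t_n,t),\Lambda\}\,d\mu_n(t)\le t_n-\theta+2\Lambda/y .
\]
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $U^\mu(x)\le x-\theta$. If $c>0$, Lemma~\ref{comparison} now gives $U^\mu(\xi)\le U^{\mu_*}(\xi)$. If $c=0$, this holds because $\mu=0$. As $\xi<r$, we conclude that $\limsup U^{\mu_n}(\xi)\le U^{\mu_*}(\xi)$. Since $\Pi(\xi)=\exp\{-yU^{\mu_n}(\xi)\}$, the second inequality follows from \eqref{saddlevalue}.
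\end{proof}

\begin{proposition}\label{stability}
Assume \eqref{kn} and $1\le K<\kappa(R,c)$. Along any subsequence of $n$, let $H_n\in\cA(R,k_n)$, $\widetilde H_n\in\cA(R)$ and $z_n$ satisfy
\[
h^2(H_n,\widetilde H_n)\le n^{-1+o(1)},\qquad\max\{1-H_n(z_n),\,1-\widetilde H_n(z_n)\}=n^{-K+o(1)} .
\]
Then
\[
\Big|\frac{1-\widetilde H_n(z_n)}{1-H_n(z_n)}-1\Big|\le n^{-\rho(R,c,K)+o(1)} .
\]
\end{proposition}

\begin{proof}
\underline{Step 1: normalization.} Label the two distributions $1$ and $2$ so that the smallest of all their indices belongs to the first. By an affine change of $u$, we may assume that this index is $1+r=2/R$ and that $V_1(0)=1$. The indices of $V_1$ then lie in $[1+r,2]$.

By \eqref{hell}, $V_2(0)\to1$ and $V_2(1)\ge\e^{-2}-o(1)$. So for large $n$ we have $V_2(0)\le2$, and the smallest index of $V_2$ is at most $3$. All indices of $V_2$ thus lie in $[1+r,6]$. Hence there are finitely supported positive measures $\nu_1$ on $[r,1]$ and $\nu_2$ on $[r,5]$ with
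\[
v_i(u)=\e^{-u}\int\e^{-xu}\,d\nu_i(x).
\]
Let $y$ be the point corresponding to $z_n$, and put $W=V_1+V_2$. Then $W(y)=n^{-K+o(1)}$ and $\e^{-2y}\le W(y)\le3\e^{-y}$. In particular,
\begin{equation}\label{ysize}
(K/2+o(1))\log n\le y\le C\log n .
\end{equation}
With $\tau(\zeta)=\e^{-y\zeta}/(1+\zeta)$, we have $V_i(y)=\e^{-y}\int\tau\,d\nu_i$.

\underline{Step 2: an $L^2$ bound.} Put $\nu=\nu_1-\nu_2$ and
\[
f(u)=\int\e^{-xu}d\nu(x)=\e^u\{v_1(u)-v_2(u)\}.
\]
We claim that the norm of $f$ in $L^2(0,\infty)$ satisfies
\begin{equation}\label{fnorm}
\|f\|\le C\e^yW(y)\{1+h\,W(y)^{-1/2}\}.
\end{equation}
On $[0,\infty)$ we have $V_i\le2$ and, by \eqref{hell}, $|V_1-V_2|\le Ch$. Since $\sqrt{v_i}=\sqrt{g_i}\,\e^{V_i/2}$, it follows that $\int_0^\infty(\sqrt{v_1}-\sqrt{v_2})^2\le Ch^2$. Also $v_1+v_2\le6W$, so
\[
f(u)^2\le12\,\e^{2u}W(u)\big(\sqrt{v_1(u)}-\sqrt{v_2(u)}\big)^2 .
\]
The function $\e^{2u}W(u)$ is convex, at most $3$ at $u=0$, and at least $1$ at $u=y$. It is therefore at most $3\e^{2y}W(y)$ on $[0,y]$. This gives $\int_0^yf^2\le C\e^{2y}W(y)h^2$. For $u\ge y$,
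\[
|f(u)|\le6\e^uW(u)\le6\e^yW(y)\e^{-r(u-y)} .
\]
These two bounds prove \eqref{fnorm}.

For a function $\psi$ on the line $\re\zeta=x$, write $\|\psi\|_x^2=(2\pi)^{-1}\int|\psi(x+\ii b)|^2db$. Suppose that $\psi$ is rational, vanishes at infinity, and has all its poles in $\re\zeta<0$. Then it is the Laplace transform of a function with $L^2(0,\infty)$ norm $\|\psi\|_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pairing}
\Big|\int\psi\,d\nu\Big|\le\|\psi\|_0\,\|f\| .
\end{equation}

\underline{Step 3: interpolation.} If $c>0$ and $s=1$, let $i=1$, so that $\supp\nu_i\subset[r,s]$. Otherwise let $i$ be the label of $H_n$. In that case Eqs.~\eqref{ysize} and \eqref{system} give
\[
\limsup2\,\#\supp\nu_i/y\le4c/K=|\mu_*| .
\]
In either case Lemma~\ref{blaschke} applies to $S_n=\supp\nu_i$. Take $\Pi$ from that lemma and put
\[
A=\e^{-\xi y}/\Pi(\xi)\le\e^{-(\theta+\delta+o(1))y}.
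\]
By \eqref{vertical}, $|\Pi(\xi+\ii b)|\ge\Pi(\xi)$ for all real $b$, so $\|\tau/\Pi\|_\xi\le A$.

Write $\tau/\Pi=\varphi_-+\varphi_+$, where $\varphi_-$ is the sum of the principal parts at the zeros of $\Pi$. The functions $\varphi_-$ and $\varphi_+$ belong to the Hardy spaces $H^2$ of $\re\zeta<\xi$ and $\re\zeta>\xi$, respectively. These spaces are orthogonal on the line $\re\zeta=\xi$. Consequently,
\[
\|\varphi_-\|_0\le\|\varphi_-\|_\xi\le A,\qquad|\varphi_+(x)|\le\frac{A}{\sqrt{2(r-\xi)}}\quad(x\ge r).
\]
The rational function $\Pi\varphi_-$ vanishes at infinity and has poles only on the negative axis. Moreover $|\Pi|=1$ on the imaginary axis. Since $\tau=\Pi\varphi_-+\Pi\varphi_+$, Eq.~\eqref{pairing} gives
\begin{equation}\label{split}
\Big|\int\tau\,d\nu\Big|\le A\|f\|+CA\int\Pi\,d(\nu_1+\nu_2).
\end{equation}

We know that $\Pi$ is small only on the support of $\nu_i$. Because $\Pi\ge0$, this information can be transferred to the other measure. Let $\chi(\zeta)=\Pi(\zeta)/(1+\zeta)$. Then $\|\chi\|_0\le1$ and $0\le\Pi\le6\chi$ on $[r,5]$. By \eqref{Pi}, $\chi\le\e^{\theta y}\tau$ on $\supp\nu_i$. Using \eqref{pairing} again,
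\[
\int\chi\,d(\nu_1+\nu_2)\le2\int\chi\,d\nu_i+\Big|\int\chi\,d\nu\Big|\le2\e^{\theta y}\e^yW(y)+\|f\| .
\]
Insert this and \eqref{fnorm} into \eqref{split}, and divide by $\e^yW(y)$. Since $\theta\ge0$, we obtain
\[
\frac{|V_1(y)-V_2(y)|}{W(y)}\le\e^{-(\delta+o(1))y}\big\{1+\e^{-\theta y}h\,W(y)^{-1/2}\big\}.
\]
As $\e^{-2y}\le W(y)$, the last term is at most $h\,W(y)^{-1/(2K)}\le n^{o(1)}$. By \eqref{ysize}, the right side is therefore at most $n^{-K\delta/2+o(1)}$. The same bound holds for the relative difference of the tails $1-\e^{-V_i(y)}$, because $W(y)\to0$. For $c>0$ we have $K\delta/2=\rho$. For $c=0$, let $\xi\uparrow r$, so that $K\delta/2\to K(r-\theta)/2=\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{mle}}\label{app:mle}

\begin{lemma}\label{likelihood}
There is $C=C(R)$ such that, for every $H\in\cA(R)$, with $\PP_H$-probability at least $1-C/n$,
\begin{equation}\label{likineq}
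\ell_n(\widetilde H)-\ell_n(H)\le C(\log n)^2-nh^2(\widetilde H,H)\qquad\text{for all }\widetilde H\in\cA(R).
\end{equation}
\end{lemma}

\begin{proof}
For a member of $\cA(R)$, let $b$ be its largest index and let $u_0$ solve $V(u_0)=1$. Then $bV/R\le v\le bV$, and so $|\log V(u)|\ge b|u-u_0|/R$. Since $V\e^{-V}\le\min(V,1/V)$,
\begin{equation}\label{envelope}
g(u)\le b\,\e^{-b|u-u_0|/R}.
\end{equation}
Normalize the true distribution to have $b=1$ and $u_0=0$. Denote its density by $g_0$ and the transformed observations by $Y_i$.

For the true distribution, $V(Y_i)$ is standard exponential, so $\log g_0(Y_i)$ has a second moment bounded in terms of $R$. Also $\PP(Y_i\le0)=\e^{-1}>1/4$ and $\PP(Y_i\ge1)\ge1-\exp(-\e^{-1})>1/4$. By Chebyshev's inequality, with probability at least $1-C/n$ we have $\sum\log g_0(Y_i)\ge-C_1n$, and each of $(-\infty,0]$ and $[1,\infty)$ contains at least $n/4$ observations.

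On this event, Eq.~\eqref{envelope} shows that any candidate density $g$ satisfies
\[
\frac1n\sum_i\log g(Y_i)\le\log b-\frac{b\max(1,|u_0|)}{4R}.
\]
The right side is below $-C_1-2$ unless $1/C_2\le b\le C_2$ and $|u_0|\le C_2$. Since $h^2\le2$, it remains to prove \eqref{likineq} for candidates satisfying these bounds.

These candidates have a common envelope $C\e^{-|u|/C}$. Choose $\Lambda=O(\log n)$ so that its integral over $|u|>\Lambda$ is at most $n^{-2}/2$. On $[-\Lambda,\Lambda]$ we have $V,v\le n^C$ and
\[
V(u)=\sum_{l\ge0}m_l\frac{(-u)^l}{l!},\qquad v(u)=\sum_{l\ge0}m_{l+1}\frac{(-u)^l}{l!},\qquad
0\le m_l=\sum_ja_j\alpha_j^l\le C^{l+1}.
\]
So $g$ is determined within $n^{-3}$ on $[-\Lambda,\Lambda]$ by the first $O(\log n)$ moments $m_l$, each rounded to a multiple of $n^{-C_3}$, for a large $C_3$. This divides the candidates into $N\le\exp\{C(\log n)^2\}$ cells. For large $n$, each cell has a function $\bar g$ such that all its members satisfy $g\le\bar g$ and $\int(\bar g-g)\le n^{-2}$. For such a member,
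\[
\int\sqrt{\bar gg_0}\le\int\sqrt{gg_0}+\frac1n=1-\frac{h^2}2+\frac1n .
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$ every cell satisfies
\[
\prod_{i=1}^n\sqrt{\bar g(Y_i)/g_0(Y_i)}\le nN\Big(\int\sqrt{\bar gg_0}\Big)^n .
\]
Taking logarithms gives $\ell_n(\widetilde H)-\ell_n(H)\le2\log(nN)+2-nh^2$. Small values of $n$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mle}]
On the event \eqref{likineq} and for large $n$, we have $H\in\cC_n$. This proves (i). On the same event, every $\widetilde H\in\cC_n$ satisfies $h^2(\widetilde H,H)\le2(\log n)^3/n$.

Since $\Hb$ is continuous and monotone, (ii) reduces to a deterministic statement. Let $H_n\in\cA(R,k_n)$ and $\widetilde H_n\in\cA(R)$ satisfy this Hellinger bound, and put $z_n=z_T(\widetilde H_n)$. We must show that $\cE_T(z_n,H_n)\le n^{-\rho+o(1)}$.

Every subsequence has a further subsequence along which the larger of the two tails at $z_n$ is $n^{-K'+o(1)}$, for some $K'\in[0,K]$. The ratio of the two tails then tends to one. This follows from \eqref{hell} if $K'<1$, and from Proposition~\ref{stability} if $K'\ge1$. One of the tails equals $n^{-K}$, so $K'=K$. Proposition~\ref{stability} now gives the required bound.
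\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

The first limit in (i) follows from Theorem~\ref{mle}(ii). For the lower bounds we use the two-point method \citep[Chapter 2]{Tsybakov}. Suppose that $H_0,H_1\in\cA(R,k_n)$ and that no level $z$ has error at most $\epsilon$ under both. Then
\begin{equation}\label{twopoint}
\cR_n(T,\epsilon)\ge\max\Big\{\frac12-\sqrt{n\KL(H_0,H_1)/8},\ \ \frac14\e^{-n\KL(H_0,H_1)}\Big\}.
\end{equation}
Fubini's theorem gives $\int g_0(V_0-V_1)=\int(v_0-v_1)\e^{-V_0}$. Hence the relative entropy satisfies
\begin{equation}\label{KL}
\KL(H_0,H_1)=\int\Big(v_0\log\frac{v_0}{v_1}-v_0+v_1\Big)\e^{-V_0}du\le\int\frac{(v_0-v_1)^2}{v_1}\,\e^{-V_0}du .
\end{equation}

\medskip\noindent\underline{Two indistinguishable distributions.}
Let $\theta\in[0,1)$, $K'=1/(1-\theta)$ and $y=(K'/2)\log n$. Let $\mu$ be either zero or a measure $\mu_{\xi,p,s}$ with
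\begin{equation}\label{input}
r\le p<s\le1,\qquad U^\mu(x)=x-\theta\ \text{ on }[p,s],\qquad|\mu|\le4c/K' .
\end{equation}
Put $N=\min(\lfloor y|\mu|\rfloor,\,2k_n-4)$, so that $N/y\to|\mu|$. Let $t_0=r$, and define $t_1<\dots<t_N$ in $\supp\mu$ by $y\mu([r,t_j])=j$. The measure $\mu_n$ with mass $1/y$ at each of $t_1,\dots,t_N$ converges weakly to $\mu$. Define $\Psi$, $w_j$ and $f$ by
\[
\Psi(\zeta)=\frac1{\zeta+r}\prod_{i=1}^N\frac{t_i-\zeta}{t_i+\zeta}=\sum_{j=0}^N\frac{w_j}{\zeta+t_j},\qquad f(u)=\sum_{j=0}^Nw_j\e^{-t_ju}.
\]
Then
\[
w_0=\e^{yU^{\mu_n}(r)},\qquad w_j=\frac{2t_j}{r-t_j}\prod_{i\ge1,\ i\ne j}\frac{t_i+t_j}{t_i-t_j}\quad(j\ge1),
\]
so $w_j$ has sign $(-1)^j$.

By the monotonicity of $G$, the value $G(t_j,t_i)$ is at most the integral of $G(t_j,\cdot)$ against $y\mu$ over $[t_i,t_{i+1}]$ if $1\le i<j$, and over $[t_{i-1},t_i]$ if $i>j$. Also $t_1-r\ge1/(Cy^2)$ when $N\ge1$, since $\mu([r,r+x])\le C\sqrt x$. Therefore
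\begin{equation}\label{weights}
|w_j|\le Cy^2\e^{yU^\mu(t_j)},\qquad0\le j\le N .
\end{equation}

Fix $\eta>0$ and put $\varepsilon=n^{-1/2-\eta}=n^{-\eta}\e^{-(1-\theta)y}$. Define $H_0$ and $H_1$ by
\[
V_0(u)=\e^{-2u}+\varepsilon\sum_{j\text{ even}}\frac{|w_j|}{1+t_j}\e^{-(1+t_j)u},\qquad
V_1(u)=\e^{-2u}+\varepsilon\sum_{j\text{ odd}}\frac{|w_j|}{1+t_j}\e^{-(1+t_j)u}.
\]
Each has at most $N/2+2\le k_n$ terms, with indices in $[2/R,2]$. So both belong to $\cA(R,k_n)$. By \eqref{weights},
\begin{equation}\label{small}
\varepsilon|w_j|\e^{-(1+t_j)y}\le n^{-\eta+o(1)}\e^{-2y}\qquad\text{whenever }U^\mu(t_j)\le t_j-\theta .
\end{equation}
This holds in particular for all $j\ge1$, uniformly in $j$.

Since $v_0-v_1=\varepsilon\e^{-u}f$, Eq.~\eqref{KL} gives
\[
\KL(H_0,H_1)\le\frac{\varepsilon^2}2\int_{-\infty}^\infty f(u)^2\exp(-\e^{-2u})\,du .
\]
By Plancherel's theorem, $\int_0^\infty f^2=\|\Psi\|_0^2=1/(2r)$. For $u<0$ and any $\Lambda\ge2$,
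\[
|f(u)|=\Big|\frac1{2\pi\ii}\oint_{|\zeta|=\Lambda}\Psi(\zeta)\e^{\zeta u}d\zeta\Big|\le2\exp(4N/\Lambda+\Lambda|u|).
\]
As $N=O(\log n)$, we can fix $\Lambda$ so that $\e^{8N/\Lambda}\le n^\eta$. It follows that
\begin{equation}\label{KLsmall}
n\KL(H_0,H_1)\le Cn^{-\eta}\to0 .
\end{equation}

\medskip\noindent\underline{Case (i).}
Take $\theta=1-1/K$, so that $\e^{2y}=T=n^K$. If $c>0$, take $\mu=\mu_{\xi,r,s}$ and $\delta=D(\xi,s)$, where $(\xi,s)$ solves \eqref{system}. If $c=0$, take $\mu=0$ and $\delta=r-\theta>0$. In both cases $K\delta/2=\rho$, and \eqref{small} holds also for $j=0$. Hence $V_0(u)$ and $V_1(u)$ are $(1+o(1))\e^{-2u}$, uniformly for $|u-y|\le1$. Their difference is $\varepsilon\e^{-u}d(u)$, where
\[
d(u)=\sum_{j=0}^N\frac{w_j\e^{-t_ju}}{1+t_j}
=\frac1{2\pi\ii}\int_{\re\zeta=x}\frac{\exp\{yL_{\mu_n}(\zeta)-u\zeta\}}{(r-\zeta)(1+\zeta)}\,d\zeta,\qquad0<x<r .
\]
The integral formula follows by closing the contour to the right. We claim that, uniformly for $|u-y|\le1$,
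\begin{equation}\label{dsize}
d(u)=\e^{-(\theta+\delta+o(1))y}.
\end{equation}
For $\mu=0$ this is immediate, since $d(u)=\e^{-ru}/(1+r)$.

For $\mu\ne0$ we use the saddle point method. We have $L_{\mu_n}\to L_\mu$ uniformly in a complex neighbourhood of $\xi$. By Lemma~\ref{explicit}, $L_\mu'(\xi)=1$ and $L_\mu''(\xi)>0$. So there are real $x_n\to\xi$ with $L_{\mu_n}'(x_n)=u/y$. By \eqref{vertical} and $N/y\to|\mu|>0$,
\[
\re L_{\mu_n}(x_n+\ii b)\le L_{\mu_n}(x_n)-\min(b^2,1)/C .
\]
Integrate along $\re\zeta=x_n$. The part $|b|>1$ is exponentially smaller than the integrand at $b=0$. On $|b|\le1$, rescale $b$ by $y^{-1/2}$ and apply dominated convergence. This gives
\[
d(u)=(1+o(1))\,\frac{\exp\{yL_{\mu_n}(x_n)-ux_n\}}{(r-\xi)(1+\xi)\sqrt{2\pi yL_\mu''(\xi)}}
\]
along every sequence with $|u-y|\le1$. Now \eqref{dsize} follows from \eqref{saddlevalue}.

Consequently, for $z=\e^u$ with $|u-y|\le1$,
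\[
\log\frac{\Hb_0(z)}{\Hb_1(z)}=(1+o(1))\,\varepsilon\e^ud(u)=n^{-\rho-\eta+o(1)} .
\]
For $|u-y|>1$, monotonicity gives $\cE_T(z,H_0)\ge2-o(1)$. So for large $n$ no level has error at most $n^{-\rho-2\eta}$ under both distributions. Since $\eta$ is arbitrary, Eqs.~\eqref{twopoint} and \eqref{KLsmall} prove (i).

\medskip\noindent\underline{Case (ii).}
Let $1<R<2$ and $K>\kappa(R,c)$. We choose $\theta$ and $\mu$ so that
\[
K'=\frac1{1-\theta}<K,\qquad\beta:=U^\mu(r)-(r-\theta)>0 .
\]
If $c=0$, take $\mu=0$ and $\theta$ slightly larger than $r$. If $c>0$, Lemma~\ref{welldefined} provides $s\in(r,1)$ with $K_s<K$ and $c_s<c$. Take $\mu=\mu_{p,p,s}$ with $p$ slightly larger than $r$, and $\theta=p-U^\mu(p)$. By continuity in $p$, we have $K'<K$ and \eqref{input} holds. By Lemma~\ref{explicit},
\[
\beta=\int_r^p\sqrt{\frac{p^2-t^2}{s^2-t^2}}\,dt>0 .
\]

In both cases $w_0=\e^{(r-\theta+\beta+o(1))y}$. Take $\eta=\beta K'/4$, so that $\e^{\beta y}=n^{2\eta}$. For $u\ge y$, the term $j=0$ and Eq.~\eqref{small} give, respectively,
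\[
V_0(u)\ge n^{\eta+o(1)}\e^{-2y}\e^{-(1+r)(u-y)},\qquad V_1(u)\le2\e^{-2y}\e^{-(1+r)(u-y)} .
\]
Let $0<\sigma<\min(K-K',\eta/2)$ and $T=n^K$. Suppose that $\cE_T(\e^u,H_0)\le\sigma\log n$. For large $n$,
\[
\e^{-2u}\le V_0(u)\le2n^{\sigma-K}\le\e^{-2y},
\]
so $u\ge y$. Then $\Hb_0(\e^u)/\Hb_1(\e^u)\ge n^{\eta+o(1)}$, and hence $\cE_T(\e^u,H_1)>\sigma\log n$. Eqs.~\eqref{twopoint} and \eqref{KLsmall} prove the claim.

If $R\ge2$ and $K>1$, choose $R'\in(1,2)$ with $\kappa(R',0)<K$, and use $\cA(R',2)\subset\cA(R,k_n)$.

\medskip\noindent\underline{Case (iii).}
If $T_n=o(n)$, let $\widehat z$ be the $\lfloor n/T_n\rfloor$-th largest observation. Then $\Hb(\widehat z)$ is a uniform order statistic, whose law does not depend on $H$, and $T_n\Hb(\widehat z)\to1$ in probability.

Otherwise $n/T_n$ is bounded along a subsequence. Put $a=2/R<1$ and $\e^{2y}=T_n$, and take
\[
V_0(u)=\e^{-2u},\qquad V_1(u)=\e^{-2u}+\e^{-2y}\e^{-a(u-y)} .
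\]
For $u\le y$, the first integrand in \eqref{KL} is at most $(v_1-v_0)^2/v_0\le\e^{-2y}\e^{2(1-a)(u-y)}$. For $u>y$ it is at most $v_1-v_0$. Thus $\KL(H_0,H_1)\le C/T_n$. On the other hand, $T_n\Hb_0(z)\to1$ implies $T_n\Hb_1(z)\to2$. So for a small fixed $\epsilon$ and large $n$, no level has error at most $\epsilon$ under both distributions. By \eqref{twopoint}, $\cR_n(T_n,\epsilon)$ does not tend to zero. This completes the proof of Theorem~\ref{main}. \hfill$\Box$

\end{document}
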